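\documentclass[a4paper]{article}
\usepackage[left=2.5cm, right=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{tikz}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\DeclareMathOperator{\cost}{cost}
\newcommand{\cfix}{c_{\mathrm{fix}}}
\newcommand{\dfix}{d_{\mathrm{fix}}}
\newcommand{\fmin}{f^{\min}}
\newcommand{\fmax}{f^{\max}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LPAL}{\textup{(LPAL)}}
\newcommand{\LWE}{\textup{(LWE)}}
\newcommand{\LWEp}{\textup{(LWE$^{+}$)}}
\newcommand{\RSS}{\textup{(RSS)}}

\title{Line Planning with Fixed Costs:\\ Which Networks Admit a Constant-Factor Approximation?}
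\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the line planning on all lines problem, any simple path of a transport network may be operated as a line, and the total frequency on each edge must lie between given bounds. With a fixed cost per line, the problem is NP-hard already on paths and stars. Heinrich, Schiewe and Seebach asked which restrictions allow a constant-factor approximation. Under a standard cryptographic assumption, we answer this for all classes of networks that are closed under topological minors.

Let $\lambda$ be the largest number of disjoint cycles of the network that can be strung into a chain. For arbitrary costs and frequency bounds, we give a polynomial-time algorithm with ratio $4$ on forests and ratio $\mathcal{O}(\lambda^2)$ on all other networks. Conversely, for finite frequency bounds encoded in binary, chains of triangles admit no constant ratio if learning with errors is hard for polynomial moduli, and no ratio $n^{1/2-\epsilon}$ if it is hard for subexponential moduli. Under the first assumption, a class closed under topological minors therefore admits a constant ratio exactly when $\lambda$ is bounded on it. This is the case exactly when its networks have polynomially many paths.
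\end{abstract}

\section{Introduction}\label{sec:introduction}

A public transport operator has to decide which lines to run and how often to run them. Most models choose the lines from a \emph{line pool} that is prepared in advance, so their solutions are only as good as the pool. Heinrich, Schiewe and Seebach~\cite{HSS22} studied the \emph{line planning on all lines problem} \LPAL{}, in which every simple path is available. Their cost model contains a frequency-independent charge $\dfix$ for each line that is opened. All of their algorithms require $\dfix=0$, and for $\dfix>0$ every graph class that they consider is NP-hard. They close by asking for restrictions under which \LPAL{} has a constant-factor approximation.

We study this question for restrictions on the network, with the full cost model and hard frequency bounds. One might expect the answer to be bounded treewidth. We show that the deciding parameter is instead the number of cycles that can be arranged one after the other.

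\medskip\noindent
\textbf{Literature review.}
For surveys of line planning see~\cite{Sch12,LR26}. Cost-oriented models go back to~\cite{CDZ98}, lines are generated dynamically in~\cite{BGP07}, and fixed costs on tree networks are treated in~\cite{TTBP11}.

In~\cite{HSS22}, \LPAL{} is shown to be strongly NP-hard on paths and stars, and NP-hard to approximate within $n^{1-\epsilon}$ on general graphs. For $\dfix=0$, that paper solves stars and trees with $\fmin=\fmax$ in polynomial time, and all trees in pseudo-polynomial time. The same authors later gave a fixed-parameter algorithm for the combined parameter treewidth, maximum degree and maximum frequency~\cite{HSS23}. We know of no earlier constant-factor guarantee for the full model on trees.

Several related problems prescribe the edge frequencies exactly and count only the lines. On paths this is a shape rectangularization problem from radiation therapy, which is APX-hard and has a $24/13$-approximation~\cite{BCC11}. On stars it is close to realizing a degree sequence by a multigraph with few distinct edges~\cite{HWW08}. For unit frequencies it is the path number, which is computable in polynomial time on subcubic graphs~\cite{MWY26}. The analogue for acyclic digraphs is minimum flow decomposition, which is APX-hard~\cite{HHK12}. Grigorjew et al.~\cite{GJMT24} proved it NP-hard at width two by encoding the generating set problem of~\cite{CKSY07}. We use the same kind of encoding.

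On the structural side, Ding~\cite{Din96} proved that a minor-closed class has polynomially many paths if and only if it excludes some path with doubled edges. Our obstruction is a subcubic version of his.

\medskip\noindent
\textbf{Our contribution.}
The \emph{triangle chain} $\Gamma_k$ consists of $k$ disjoint triangles joined in a row, see Figure~\ref{fig:chain}. The \emph{chain number} $\lambda(G)$ is the largest $k$ such that $G$ contains a subdivision of $\Gamma_k$. It is $0$ for forests, at most $2$ for trees with a turning loop at each terminus, and at most $t$ if deleting $t$ stations destroys all cycles.

We give a single polynomial-time algorithm with ratio $4$ on forests and ratio $\mathcal{O}(\lambda(G)^2)$ on every other network. It satisfies all frequency bounds, and the ratio applies only to the fixed costs. This result is unconditional.

Our lower bounds for triangle chains rest on average-case assumptions, which are stated in Section~\ref{sec:preliminaries}. They are the hardness of learning with errors for polynomial moduli \LWE{}, its hardness for subexponential moduli \LWEp{}, and the hardness of random subset sum \RSS{}. Together the results classify the networks as follows, see also Table~\ref{tab:results}.

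\begin{theorem}\label{thm:main}
Let $\cG$ be a graph class that is closed under topological minors. Consider \LPAL{} on $\cG$ with arbitrary costs and frequency bounds, encoded in binary.
\begin{enumerate}[(i)]
\item If the connected graphs in $\cG$ have bounded size, then the problem is solvable in polynomial time.
\item If they have unbounded size and $\lambda$ is bounded on $\cG$, then the problem has a constant-factor approximation. It has no polynomial-time approximation scheme unless $P=NP$.
\item If $\lambda$ is unbounded on $\cG$, then each of \LWE{} and \RSS{} implies that there is no constant-factor approximation. Under \LWEp{} there is no $n^{1/2-\epsilon}$-approximation for any $\epsilon\in(0,1/2)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:pool}
Assume \LWE{} or \RSS{}. In the setting of Theorem~\ref{thm:main}, \LPAL{} has a constant-factor approximation on $\cG$ if and only if the number of simple paths of the graphs in $\cG$ is bounded by a polynomial in $n$.
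\end{corollary}

In this sense, pool generation can be bypassed at a constant loss exactly when the pool of all lines has polynomial size. The lower bounds in~(iii) use finite upper bounds $\fmax$ and frequencies with $\Theta(n)$ bits. We do not know whether they follow from $P\neq NP$.

\medskip\noindent
\textbf{Outline.}
Section~\ref{sec:preliminaries} fixes notation and assumptions. The lower bounds are proved in Section~\ref{sec:apx} for paths and stars and in Section~\ref{sec:chains} for triangle chains. Section~\ref{sec:trees} contains the algorithm for trees. Section~\ref{sec:general} extends it to all networks and completes the classification.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
graph class & achievable ratio & excluded ratio\\
\midrule
bounded components & $1$ (Theorem~\ref{thm:main}) & \\
\addlinespace
paths, stars, trees & $4$ (Theorem~\ref{thm:trees}) & some $1+\epsilon$, if $P\neq NP$ (Theorem~\ref{thm:apx})\\
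\addlinespace
triangle chains & & every constant, under \LWE{} or \RSS{},\\
 & & $n^{1/2-\epsilon}$, under \LWEp{} (Theorem~\ref{thm:chains})\\
\addlinespace
graphs with $\lambda\geq1$ & $\mathcal{O}(\lambda^2)$ (Theorem~\ref{thm:general}) & $\mathcal{O}(\lambda^{1-\epsilon})$, if $P\neq NP$ (by~\cite{HSS22} and $\lambda\leq n$)\\
\bottomrule
\end{tabular}
\caption{Approximability of \LPAL{} with arbitrary costs and binary encoded frequency bounds.}\label{tab:results}
\end{table}

\section{Preliminaries}\label{sec:preliminaries}

\noindent
\textbf{Graph theory.}
Graphs are finite and simple, and $n$ is the number of vertices. A class is \emph{closed under topological minors} if it contains $H$ whenever one of its members has a subdivision of $H$ as a subgraph. Every minor-closed class has this property, and so does the class of graphs with a given degree bound.

\begin{definition}
The \emph{triangle chain} $\Gamma_k$ consists of disjoint triangles $x_iy_iz_i$ for $1\leq i\leq k$ and the edges $z_ix_{i+1}$ for $1\leq i<k$. The \emph{chain number} $\lambda(G)$ is the largest $k$ such that $G$ contains a subdivision of $\Gamma_k$, and it is $0$ if $G$ is a forest.
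\end{definition}

We call a subdivision of $\Gamma_k$ a \emph{chain of $k$ cycles}. It consists of $k$ disjoint cycles and $k-1$ pairwise disjoint paths, where the paths join consecutive cycles and meet the cycles only in their ends.

\medskip\noindent
\textbf{Line planning.}
We use the model of~\cite{HSS22}. An instance consists of a graph $G=(V,E)$, nonnegative rational costs $\dfix$, $\cfix$ and $(c_e)_{e\in E}$, and integer bounds $0\leq\fmin_e\leq\fmax_e$, where $\fmax_e=\infty$ is allowed. All numbers are encoded in binary.

A \emph{line} is a simple path with at least one edge. A \emph{line concept} $(\cL,f)$ is a set $\cL$ of lines with positive integer frequencies $f_\ell$. Its \emph{profile} $F\in\Z_{\geq0}^E$ is given by $F_e=\sum_{\ell\colon e\in E(\ell)}f_\ell$. A profile, and a line concept with this profile, is \emph{feasible} if $\fmin\leq F\leq\fmax$. With $\|f\|=\sum_{\ell}f_\ell$, the cost is
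\[
\cost(\cL,f)=\dfix|\cL|+\cfix\|f\|+\sum_{e\in E}c_eF_e .
\]

\begin{definition}
The problem \LPAL{} asks for a feasible line concept of minimum cost.
\end{definition}

Some of our constructions produce several copies of a line. It is understood that they are merged by adding their frequencies, which does not increase the cost. Approximation algorithms always run in polynomial time.

\medskip\noindent
\textbf{Hardness assumptions.}
Two families of distributions, indexed by $k$, are \emph{distinguishable} if there is a randomized polynomial-time algorithm whose acceptance probabilities on them differ by at least $1/\mathrm{poly}(k)$ for all large $k$.

Let $q=2^b$ with $b=b(k)$. Choose $A\in\Z_q^{2k\times k}$, $s\in\Z_q^k$ and $u\in\Z_q^{2k}$ independently and uniformly. Let $\xi\in\Z^{2k}$ have independent entries, each a centred Gaussian of standard deviation $k$ rounded to the nearest integer. \emph{Learning with errors}~\cite{Reg09} is the task of distinguishing $(A,\,As+\xi \bmod q)$ from $(A,u)$.
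\begin{description}
\item[\LWE] There is no constant $C\geq 1$ such that these distributions are distinguishable for $b=\lceil C\log_2k\rceil$.
\item[\LWEp] There is no $\delta\in(0,1)$ such that they are distinguishable for $b=\lceil k^{\delta}\rceil$.
\end{description}
A distinguisher would yield a polynomial-time quantum algorithm that approximates the shortest independent vectors problem within $\tilde{\mathcal{O}}(q)$ on every $k$-dimensional lattice~\cite{Reg09,PRS17}. For classical worst-case reductions see~\cite{BLP13}.

For the third assumption, choose $g_1,\dots,g_k,u\in\{0,\dots,2^{Ck}-1\}$ and $S\subseteq\{1,\dots,k\}$ independently and uniformly.
\begin{description}
\item[\RSS] There is no integer $C\geq2$ such that $(g,\,\sum_{t\in S}g_t\bmod 2^{Ck})$ and $(g,u)$ are distinguishable.
\end{description}
Impagliazzo and Naor~\cite{IN96} showed that this holds if such random subset sum instances are hard to solve.

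\section{APX-hard cases}\label{sec:apx}

We first exclude approximation schemes on the simplest networks. For paths this is known from~\cite{BCC11}, but one short reduction covers both paths and stars. It uses the relation between line concepts and number partitions from~\cite{HSS22,HWW08}. The choice of numbers is modelled on the relation between cut packings and independent sets, see~\cite{CPR04}.

\begin{theorem}\label{thm:apx}
Unless $P=NP$, \LPAL{} has no polynomial-time approximation scheme on stars and none on paths, even if $\dfix=1$, $\cfix=0$, $c\equiv0$ and $\fmin=\fmax$.
\end{theorem}

\begin{proof}
Minimum vertex cover is APX-hard on graphs of maximum degree three~\cite{AK00}. Let $H$ be such a graph without isolated vertices, with edges $e_1,\dots,e_m$, independence number $\alpha$ and vertex cover number $\tau$. The vertices and edges of $H$ are our \emph{items}, and $N=|V(H)|+m$ is their number. Give them the values $y(e_j)=4^j$ and $y(u)=\sum_{e\ni u}y(e)$. A nonempty set of items is \emph{balanced} if its values can be given signs so that they sum to zero.

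From $k$ disjoint balanced sets we obtain an independent set of size $k$ as follows. Let $s$ be the sign function of a balanced set, extended by zero to all other items. Then
\[
\sum_{j=1}^m\Bigl(s(e_j)+\sum_{u\in e_j}s(u)\Bigr)4^j=0 .
\]
All coefficients have absolute value at most three, so they all vanish. Hence a balanced set contains a vertex. Moreover, if it contains $u$ but not its neighbour $u'$, then it contains the edge $uu'$. Choose one vertex from each of the $k$ sets. No two of them are adjacent, since their edge would lie in two of the sets.

\emph{Stars.} Take a star with one edge per item, whose prescribed frequency is the value of the item. Given an independent set $S$ of $H$, create for each $u\in S$ and $e\ni u$ a line of frequency $y(e)$ on the two star edges of $u$ and $e$. Serve each remaining item by a one-edge line. This is feasible and uses $N-|S|$ lines.

Conversely, view a feasible concept with $K$ lines as a graph on the items, in which two-edge lines are edges and one-edge lines are loops. At least $N-K$ of its components are trees. The two colour classes of such a tree have equal total value, so we find $N-K$ disjoint balanced sets.

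\emph{Paths.} Take a path whose vertices are, from left to right, the vertices of $H$, the edges of $H$, and one further vertex $z$. Assign to them the \emph{steps} $y(u)$, $-y(e)$ and $-\sum_jy(e_j)$, respectively. The steps sum to zero. Prescribe on each edge of the path the sum of the steps to its left. A concept is feasible if and only if, at every vertex, the frequency of the lines with left end there minus the frequency of the lines with right end there equals the step.

Given an independent set $S$, create a line of frequency $y(e)$ from $u$ to $e$ for all $u\in S$ and $e\ni u$. If there are $r$ such lines, they settle $r+|S|$ vertices. The other $N+1-r-|S|$ steps sum to zero, and the positive ones lie to the left of the negative ones. Match them greedily, so that each new line settles at least one vertex and the last line settles two. In total this uses at most $N-|S|$ lines.

Conversely, given a feasible concept with $K$ lines, join the two ends of each line by an edge. The resulting graph has at least $N+1-K$ components, and the steps in each component sum to zero. The components that avoid $z$ are balanced, and there are at least $N-K$ of them.

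In both cases the optimum is $N-\alpha=m+\tau$, and a concept with $K$ lines yields a vertex cover of size at most $K-m$ in polynomial time. Since $m\leq3\tau$, a $(1+\epsilon)$-approximation for \LPAL{} gives a $(1+4\epsilon)$-approximation for vertex cover.
\end{proof}

\section{Hardness of approximation for triangle chains}\label{sec:chains}

Triangle chains are outerplanar and subcubic, and they have pathwidth two. Nevertheless they are hard to approximate on.

\begin{theorem}\label{thm:chains}
Consider \LPAL{} on triangle chains with $\dfix=1$, $\cfix=0$, $c\equiv0$ and $\fmin=\fmax$ encoded in binary.
\begin{enumerate}[(a)]
\item Under \LWE{}, and also under \RSS{}, there is no constant-factor approximation.
\item Under \LWEp{}, there is no $n^{1/2-\epsilon}$-approximation for any $\epsilon\in(0,1/2)$.
\end{enumerate}
Both statements also hold for randomized algorithms that succeed with probability at least $2/3$.
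\end{theorem}

\subparagraph{Intuition.}
A line concept with few lines is a short description of its profile: one lists the frequencies and, for each triangle, the side taken by each line. Random profiles have no short description. We construct pseudorandom profiles that do, so an approximation algorithm would tell the two apart. The same principle underlies the natural proofs barrier~\cite{RR97} and the cryptographic hardness of circuit minimization~\cite{KC00}.

\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=1.1,v/.style={draw,rounded corners,inner sep=3pt}]
\foreach \i/\s in {1/0,2/4,3/8}{
  \node[v] (x\i) at (\s,0) {$x_\i$};
  \node[v] (y\i) at (\s+1.3,1.7) {$y_\i$};
  \node[v] (z\i) at (\s+2.6,0) {$z_\i$};
  \draw (x\i)--(z\i) node[midway,below,font=\scriptsize] {$Q+a_\i$};
  \draw (x\i)--(y\i) node[midway,above,sloped,font=\scriptsize] {$W-Q-a_\i$};
  \draw (y\i)--(z\i) node[midway,above,sloped,font=\scriptsize] {$W-Q-a_\i$};
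}
\draw (z1)--(x2) node[midway,below,font=\scriptsize] {$W$};
\draw (z2)--(x3) node[midway,below,font=\scriptsize] {$W$};
\end{tikzpicture}
\caption{The triangle chain $\Gamma_3$ with the frequencies of the instance $I(a)$.}\label{fig:chain}
\end{figure}

Let $\beta\geq1$, $g_1,\dots,g_p\geq0$ and $h_1,\dots,h_p\geq1$ be integers. We call $g_t$ a \emph{generator} and $h_t$ its \emph{length}. Put
\[
K=\sum_{t=1}^ph_t,\qquad W=\sum_{t=1}^p(2^{h_t}-1)g_t,\qquad Q=\sum_{t=1}^p2^{h_t-1}g_t ,
\]
and suppose that
\begin{equation}\label{eq:range}
Q+2^\beta\leq W<2^{2\beta}.
\end{equation}
The first inequality holds whenever $2^\beta$ is a generator of length at least two. For $a\in\{0,\dots,2^\beta-1\}^\beta$, let $I(a)$ be the instance on $\Gamma_\beta$ with the costs of Theorem~\ref{thm:chains} and the following prescribed frequencies: $Q+a_i$ on $x_iz_i$, $W-Q-a_i$ on $x_iy_i$ and $y_iz_i$, and $W$ on $z_ix_{i+1}$. By~\eqref{eq:range}, they all lie between $0$ and $W$.

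\begin{lemma}\label{lem:gap}
Assume~\eqref{eq:range}.
\begin{enumerate}
\item If every $a_i$ can be written as $\sum_t\gamma_{it}g_t$ with integers $|\gamma_{it}|<2^{h_t-1}$, then $I(a)$ has a feasible line concept with at most $K$ lines.
\item If $a$ is uniformly random, then the probability that $I(a)$ has a feasible line concept with at most $\beta/4$ lines is at most $2^{-\beta^2/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, note that $\gamma_{it}+2^{h_t-1}$ lies in $\{0,\dots,2^{h_t}-1\}$. For each $t$ with $g_t>0$ and each $0\leq j<h_t$, create a line from $x_1$ to $z_\beta$ with frequency $2^jg_t$. In triangle $i$ it uses $x_iz_i$ if bit $j$ of $\gamma_{it}+2^{h_t-1}$ is one, and it passes through $y_i$ otherwise. The frequencies sum to $W$, and the edge $x_iz_i$ receives $\sum_t(\gamma_{it}+2^{h_t-1})g_t=Q+a_i$. So the concept is feasible.

For the second part, let $r=\lfloor\beta/4\rfloor$. Every frequency in a feasible concept is at most $W<2^{2\beta}$. If there are at most $r$ lines, we pad the list of frequencies with zeros to length $r$. The vector $a$ is determined by this list and by the $\beta$ subsets of $\{1,\dots,r\}$ that record which lines use $x_iz_i$. Hence at most $2^{2\beta r}\cdot2^{\beta r}\leq2^{3\beta^2/4}$ of the $2^{\beta^2}$ vectors $a$ admit such a concept.
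\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chains}]
Suppose that there is an algorithm with ratio $\rho(n)$. Define a \emph{test} that runs it on $I(a)$ and accepts if the output is feasible and has at most $\beta/4$ lines. The test accepts a uniformly random $a$ with probability at most $2^{-\beta^2/4}$. If
\begin{equation}\label{eq:ratio}
\rho(3\beta)\leq\frac{\beta}{4K},
\end{equation}
then it accepts every $a$ as in the first part of Lemma~\ref{lem:gap} with probability at least $2/3$. Below, $k$ is sufficiently large.

\emph{Learning with errors.} Let $q=2^b$ and $\beta=kb$. We are given $A$ and vectors $u_1,\dots,u_\beta\in\Z_q^{2k}$. Either they are independent and uniform, or $u_i=As_i+\xi_i \bmod q$ with independent secrets $s_i$ and errors $\xi_i$. It suffices to distinguish these two cases with constant advantage. Indeed, given $A$ we can sample vectors of either kind ourselves. We may therefore place a single challenge at a random position, with vectors of the first kind before it and vectors of the second kind after it. This hybrid argument divides the advantage by $\beta$.

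We pass to syndromes, as in~\cite{MM11}. With probability at least $1-2^{-k}$, the matrix $A$ has rank $k$ modulo two, and we reject if it does not. After permuting the rows of $A$ and of all $u_i$, we can write $A=\binom{A_1}{A_2}$ with $A_1$ invertible over $\Z_q$. Let
\[
B=\bigl(-A_2A_1^{-1}\;\big|\;I_k\bigr)\bmod q ,
\]
viewed as a $k\times2k$ integer matrix with entries in $\{0,\dots,q-1\}$. Then $BA\equiv0\pmod q$. For $v\in\Z^k$ write $\langle v\rangle=\sum_{j=1}^kv_jq^{j-1}$, and set
\[
a_i=\langle Bu_i\bmod q\rangle\in\{0,\dots,2^\beta-1\}.
\]
As generators we take the numbers $\langle B_t\rangle$ for the $2k$ columns $B_t$ of $B$, and the powers $q,q^2,\dots,q^k=2^\beta$. Each gets the length $h=\lceil\log_2(2k^3+1)\rceil+1\leq4\log_2k$. All $3k$ generators are at most $2^\beta$, so $W=\mathcal{O}(k^42^\beta)$ and~\eqref{eq:range} holds.

If the $u_i$ are uniform, then $a$ is uniform for every fixed $A$, because $B$ contains an identity matrix. In the other case $Bu_i\equiv B\xi_i\pmod q$. With $r_{ij}=\lfloor(B\xi_i)_j/q\rfloor$ we get
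\[
a_i=\sum_{t=1}^{2k}\xi_{it}\langle B_t\rangle-\sum_{j=1}^kr_{ij}\,q^{j}.
\]
With probability at least $1-4k\beta e^{-k^2/2}$, all entries of all $\xi_i$ have absolute value at most $k^2$. Then $|r_{ij}|\leq2k^3<2^{h-1}$, so the first part of Lemma~\ref{lem:gap} applies. Thus the test has constant advantage whenever~\eqref{eq:ratio} holds. Since $K=3kh$, we have
\[
\frac{\beta}{4K}=\frac{b}{12h}\geq\frac{b}{48\log_2k}.
\]
If $\rho$ is constant, then $b=\lceil48\rho\log_2k\rceil$ satisfies~\eqref{eq:ratio}, which contradicts \LWE{}. If $\rho(n)=n^{1/2-\epsilon}$, take $b=\lceil k^{1-\epsilon}\rceil$. Then $3\beta\leq k^2$ and $\rho(3\beta)\leq k^{1-2\epsilon}\leq b/(48\log_2k)$, which contradicts \LWEp{}.

\emph{Random subset sum.} Let $\rho$ be constant, $C=\lceil12\rho\rceil$ and $\beta=Ck$. We are given $g_1,\dots,g_k$ and numbers $a_1,\dots,a_\beta$, which are either independent and uniform or independent random subset sums modulo $2^\beta$. By the same hybrid argument, constant advantage suffices. Use the generators $g_1,\dots,g_k$ with length $2$ and the generator $2^\beta$ with length $\lceil\log_2(k+1)\rceil+1$. Then~\eqref{eq:range} holds, and $K\leq3k$ gives~\eqref{eq:ratio}. A subset sum modulo $2^\beta$ equals $\sum_{t\in S}g_t-r2^\beta$ with $0\leq r\leq k$, so the first part of Lemma~\ref{lem:gap} applies. The test therefore contradicts \RSS{}.
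\end{proof}

\section{Approximate line planning for trees}\label{sec:trees}

We now turn to algorithms. On forests, the only part of the cost on which we lose more than a factor $1+\epsilon$ is the charge for opening lines.

\begin{theorem}\label{thm:trees}
Let $G$ be a forest and $\epsilon\in(0,1]$. In time polynomial in the input size and $1/\epsilon$, one can compute a feasible line concept $(\cL,f)$ such that every feasible line concept $(\cL^*,f^*)$, with profile $F^*$, satisfies
\[
\cost(\cL,f)\leq4\,\dfix|\cL^*|+(1+\epsilon)\,\cfix\|f^*\|+\sum_{e\in E}c_eF^*_e .
\]
In particular, \LPAL{} has a $4$-approximation on forests.
\end{theorem}

\subparagraph{Intuition.}
A dynamic program cannot remember the frequencies of all lines on an edge. We therefore estimate the cost from the profile alone, by a sum of terms that each depend on the edges at one vertex. We show that this estimate is never much larger than the true cost, that some line concept costs no more than the estimate, and that the estimate can be almost minimized.

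\medskip
Let $F$ be a profile and $v$ a vertex. Among the values $F_e$ of the edges at $v$, let $\delta_v$ be the number of positive values, $\sigma_v$ their sum and $\mu_v$ their maximum, with $\mu_v=0$ if $\delta_v=0$. Let $\pi_v=\sigma_v\bmod2$. We call $v$ \emph{plain} if $\delta_v=0$, or if $\delta_v=2$ and the two positive values are equal. Define
\[
\eta_v=\max\{2\mu_v-\sigma_v,\ \pi_v\},\qquad
w_v=\begin{cases}
0&\text{if $v$ is plain,}\\
\delta_v/2&\text{if $v$ is not plain and $\delta_v\leq2$,}\\
\delta_v/2+\pi_v&\text{if $\delta_v\geq3$.}
\end{cases}
\]
Our estimate is
\[
\Phi(F)=\dfix\sum_{v\in V}w_v+\frac{\cfix}{2}\sum_{v\in V}\eta_v+\sum_{e\in E}c_eF_e .
\]

\begin{lemma}\label{lem:lower}
If a line concept $(\cL,f)$ on a forest has profile $F$, then $\sum_v\eta_v\leq2\|f\|$ and $\sum_vw_v\leq4|\cL|$.
\end{lemma}

\begin{proof}
Let $x$ be the total frequency of the lines that end at $v$, and $y$ that of the lines that pass through $v$. Then $\sigma_v=x+2y$ and $\mu_v\leq x+y$, so $x\geq\eta_v$. Summing over $v$ gives the first inequality.

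Let $t_v$ be the number of lines that end at $v$. We have just seen that $\eta_v\geq1$ implies $t_v\geq1$. We claim that
\[
w_v\leq2t_v+\tfrac32(\delta_v-2)\qquad\text{whenever }\delta_v\geq1 .
\]
If $\delta_v=1$, then $t_v\geq1$ and $w_v=\frac12$. If $\delta_v=2$, then either $w_v=0$, or $w_v=1$ and $t_v\geq1$. If $\delta_v\geq3$, then $\delta_v/2\leq\frac32(\delta_v-2)$ and $\pi_v\leq t_v$. This proves the claim. The edges with $F_e>0$ form a forest, so $\sum_{v\colon\delta_v\geq1}(\delta_v-2)\leq0$. Since $\sum_vt_v=2|\cL|$, the second inequality follows.
\end{proof}

The next construction concatenates lines one vertex at a time, like the algorithm of~\cite{HSS22} for trees with $\fmin=\fmax$ and $\dfix=0$. The new point is the bound on the number of lines.

\begin{lemma}\label{lem:realize}
Given a profile $F$ on a forest, one can compute in polynomial time a line concept $(\cL,f)$ with profile $F$ such that $2\|f\|=\sum_v\eta_v$ and $|\cL|\leq\sum_vw_v$. Its cost is at most $\Phi(F)$.
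\end{lemma}

\begin{proof}
\emph{A plan for each vertex.} A \emph{turn} at $v$ is a pair of distinct edges at $v$, and a \emph{stop} is a single edge at $v$. We find $p_v$ turns and $r_v$ stops with positive integer weights such that each edge $e$ at $v$ gets total weight $F_e$, the stops have total weight $\eta_v$, and
\begin{equation}\label{eq:plan}
p_v+r_v\leq w_v+\delta_v/2 .
\end{equation}
If $\delta_v=0$, there is nothing to do.

If $2\mu_v\geq\sigma_v>0$, fix an edge $e_0$ of value $\mu_v$. Each other positive edge $e$ forms a turn of weight $F_e$ with $e_0$. The remainder $2\mu_v-\sigma_v=\eta_v$ becomes a stop on $e_0$ if it is positive. Then $p_v+r_v\leq\delta_v$, and $p_v+r_v=1$ if $v$ is plain. So~\eqref{eq:plan} holds.

If $2\mu_v<\sigma_v$, then $\delta_v\geq3$ and $\eta_v=\pi_v$. If $\pi_v=1$, take one unit from some positive edge and make it a stop. The remaining values have an even sum $2h$, and each is at most $h$. We apply the wrap-around rule of~\cite{McN59}. Partition $\{0,\dots,2h-1\}$ into intervals whose lengths are these values, and pair position $j$ with position $j+h$ for $0\leq j<h$. Paired positions lie in different intervals. As $j$ increases, the pair of intervals changes at most $\delta_v-1$ times. This gives at most $\delta_v$ turns, so $p_v+r_v\leq\delta_v+\pi_v$, which is~\eqref{eq:plan}.

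\emph{Combining the plans.} Start with a one-edge line of frequency $F_e$ for each positive edge. These are $\sum_v\delta_v/2$ lines. We process the vertices in any order and allow several copies of a line until the end. When we reach $v$, no line passes through $v$ yet. So the lines on an edge $e$ at $v$ all end at $v$, and their total frequency is $F_e$.

Suppose that a positive edge $e$ occurs in $k_e$ of the turns and stops at $v$. Divide its lines greedily into $k_e$ groups whose total frequencies are the corresponding weights. For this, a line has to be split into two copies at most $k_e-1$ times. Over all edges at $v$, the number of lines grows by at most $2p_v+r_v-\delta_v$.

Each turn now has two groups of equal total frequency. Repeatedly take one line from each group, create their concatenation with the smaller of the two frequencies, and subtract this amount from both. The concatenation is a simple path because $G$ is a forest. Every step uses up at least one old line and the last step uses up two. So each turn reduces the number of lines by at least one.

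Processing $v$ thus adds at most $p_v+r_v-\delta_v\leq1$ lines, and there are $\mathcal{O}(n)$ lines at all times. The profile never changes. After $v$ is processed, the lines ending at $v$ have total frequency $\eta_v$, and the steps at other vertices preserve this. Hence $2\|f\|=\sum_v\eta_v$ at the end, and~\eqref{eq:plan} gives $|\cL|\leq\sum_v(p_v+r_v-\delta_v/2)\leq\sum_vw_v$.
\end{proof}

It remains to minimize $\Phi$. The frequencies may be exponentially large, so we have to round them. The rounding must respect the bounds, and it must preserve the equalities and parities on which $w_v$ depends.

\begin{lemma}\label{lem:dp}
Let $G$ be a forest, $M=\max_e\fmin_e\geq1$ and $\epsilon\in(0,1]$. In time polynomial in the input size and $1/\epsilon$, one can compute a feasible profile $F$ such that $\Phi(F)\leq\Phi(F^*)+\epsilon\,\cfix M$ for every feasible profile $F^*$ whose entries are at most $nM$.
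\end{lemma}

\begin{proof}
Let $\Delta=1+\lfloor\epsilon M/(4n)\rfloor$. Let $Z$ consist of $0$ and of all numbers
\[
a+r+2\Delta j\leq nM\qquad\text{with }a\in\{1\}\cup\{\fmin_e\colon e\in E\},\ r\in\{0,1\},\ j\in\Z_{\geq0}.
\]
Then $|Z|=\mathcal{O}(n^3/\epsilon)$. We will use twice that changing each value at $v$ by at most $d$ changes $2\mu_v-\sigma_v$ by at most $d\deg(v)$. This holds because $2\mu_v-\sigma_v=\max_e\bigl(F_e-\sum_{e'\neq e}F_{e'}\bigr)$, where $e$ and $e'$ range over the edges at $v$.

\emph{Rounding.} Given $F^*$, call two positive edges related if they meet at a plain vertex, and consider the generated equivalence relation. On each class, $F^*$ has a constant value $x$. Let $a\leq x$ be the maximum of $1$ and the lower bounds $\fmin_e$ in the class, and let $r=(x-a)\bmod2$. Replace $x$ on the whole class by the largest number $x'\leq x$ of the form $a+r+2\Delta j$. Then $x'\in Z$ and $x'\geq a$, and $x-x'$ is even and at most $2(\Delta-1)$.

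The resulting profile $F'$ is feasible and has values in $Z$. All $\delta_v$ and $\pi_v$ are unchanged and plain vertices stay plain, so no $w_v$ increases. The edge costs do not increase either. Each $\eta_v$ grows by at most $2(\Delta-1)\deg(v)$. Since $\sum_v\deg(v)\leq2n$,
\begin{equation}\label{eq:round}
\Phi(F')\leq\Phi(F^*)+2n(\Delta-1)\cfix .
\end{equation}

\emph{A coarser objective.} For any profile $F$, let $\tilde\eta_v$ be defined like $\eta_v$, except that $\mu_v$ and $\sigma_v$ are computed from the values $\Delta\lfloor F_e/\Delta\rfloor$. The parity $\pi_v$ is still that of $F$. Let $\tilde\Phi$ be $\Phi$ with $\tilde\eta_v$ in place of $\eta_v$. Then
\begin{equation}\label{eq:coarse}
|\tilde\Phi(F)-\Phi(F)|\leq n(\Delta-1)\cfix .
\end{equation}

\emph{Dynamic program.} We minimize $\tilde\Phi$ over the feasible profiles with values in $Z$. The \emph{signature} of a list of at most $n$ values from $Z$ consists of the number of positive values, the largest value, the smallest positive value, the parity of the sum, and the sum of the numbers $\lfloor x/\Delta\rfloor$ over the values $x$. The last entry is at most $4n^3/\epsilon$, so there are polynomially many signatures. A signature can be updated when a value is appended, and the signature of the values at $v$ determines $w_v$ and $\tilde\eta_v$.

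Root each component. Let $D(v,x)$ be the least contribution to $\tilde\Phi$ of the vertices and edges of the subtree at $v$, given that the parent edge of $v$ has value $x$. For a root we use $x=0$. To compute $D(v,x)$, start with the signature of the list $(x)$ and append the child edges one at a time, keeping the least partial cost for each signature. Giving the edge $e$ to a child $u$ the value $y\in Z\cap[\fmin_e,\fmax_e]$ costs $c_ey+D(u,y)$. Finally add $\dfix w_v+\cfix\tilde\eta_v/2$ and take the minimum over all signatures. Backtracking yields a minimizer $F$ in polynomial time.

Since $\tilde\Phi(F)\leq\tilde\Phi(F')$, inequalities~\eqref{eq:round} and~\eqref{eq:coarse} give
\[
\Phi(F)\leq\Phi(F^*)+4n(\Delta-1)\cfix\leq\Phi(F^*)+\epsilon\,\cfix M .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
If all lower bounds are zero, return the empty line concept. Otherwise compute $F$ by Lemma~\ref{lem:dp} and turn it into a line concept $(\cL,f)$ by Lemma~\ref{lem:realize}.

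Let $(\cL^*,f^*)$ be feasible. Decrease its frequencies as long as it stays feasible, and drop lines whose frequency reaches zero. This does not increase the right-hand side of the claim. Afterwards every line contains an edge with $F^*_e=\fmin_e$. Hence $M\leq\|f^*\|\leq\sum_e\fmin_e\leq nM$, and all entries of $F^*$ are at most $nM$. We obtain
\[
\cost(\cL,f)\leq\Phi(F)\leq\Phi(F^*)+\epsilon\,\cfix\|f^*\| ,
\]
and Lemma~\ref{lem:lower} bounds $\Phi(F^*)$ by $4\dfix|\cL^*|+\cfix\|f^*\|+\sum_ec_eF^*_e$.
\end{proof}

\section{Approximate line planning for general networks}\label{sec:general}

Algorithm~\ref{alg:general} plans lines on a depth-first search forest and serves every other edge by a line of its own. It does not need to know the chain number.

\begin{algorithm}[h]
\caption{Approximating \LPAL{} on an arbitrary network}\label{alg:general}
\begin{algorithmic}[1]
\State Compute a depth-first search forest $T$ of $G$.
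\State Obtain a forest $G'$ from $T$ by adding each edge of $E\setminus E(T)$ as a separate component with two new ends. All edges keep their costs and bounds.
\State Apply Theorem~\ref{thm:trees} to $G'$ with $\epsilon=1$.
\State Output the resulting lines, read as paths of $G$, with their frequencies.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
Let $\lambda=\lambda(G)$ and $\kappa=96\lambda^2+48\lambda+1$. Algorithm~\ref{alg:general} runs in polynomial time on all instances and returns a feasible line concept $(\cL,f)$. Every feasible line concept $(\cL^*,f^*)$, with profile $F^*$, satisfies
\[
\cost(\cL,f)\leq4\kappa\,\dfix|\cL^*|+2\kappa\,\cfix\|f^*\|+\sum_{e\in E}c_eF^*_e .
\]
In particular, the algorithm has ratio $4\kappa$.
\end{theorem}

\subparagraph{Intuition.}
We have to show that no path uses many edges outside $T$. This fails for arbitrary spanning trees: a wheel has chain number one, but its rim avoids the tree formed by the spokes. For a depth-first search tree, a path with many non-tree edges turns out to have many disjoint detours, and many disjoint detours produce a long chain of cycles.

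\medskip
An \emph{ear} of a path $P$ is a path whose two ends are distinct vertices of $P$ and which shares no other vertex and no edge with $P$.

\begin{lemma}\label{lem:ears}
A path $P$ in $G$ has at most $6\lambda(2\lambda+1)$ pairwise vertex-disjoint ears.
\end{lemma}

\begin{proof}
Order the vertices of $P$ from left to right, and write $P[a,b]$ for the subpath between $a$ and $b$. Given disjoint ears, sort them by their left ends and consider the sequence of right ends. We show that each decreasing subsequence has length at most $2\lambda+1$ and each increasing subsequence has length at most $6\lambda$. The lemma then follows from the Erd\H{o}s--Szekeres theorem~\cite{ES35}.

We use one construction in both cases. Let $Q_1,\dots,Q_s$ be disjoint ears with left ends $a_1<\dots<a_s$. Suppose that their right ends $b_1,\dots,b_s$ are monotone and all lie to the right of $a_s$. For $1\leq j\leq\lfloor s/2\rfloor$ put
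\[
C_j=Q_{2j-1}\cup Q_{2j}\cup P[a_{2j-1},a_{2j}]\cup P[b_{2j-1},b_{2j}] .
\]
These cycles are disjoint, and the paths $P[a_{2j},a_{2j+1}]$ join them into a chain of $\lfloor s/2\rfloor$ cycles.

A decreasing subsequence of length $s$ satisfies these conditions. Hence $\lfloor s/2\rfloor\leq\lambda$, that is, $s\leq2\lambda+1$.

Now take $k$ ears whose left ends and right ends both increase. Divide them into consecutive groups: a group starts with the first unassigned ear and contains all later ears that begin before this ear ends. The \emph{span} of a group is the subpath of $P$ from its first left end to its last right end. Every ear of group $i$ ends before the first ear of group $i+1$ ends, and this happens before group $i+2$ begins. So the groups of odd index have disjoint spans, and so do the groups of even index. Keep the family that contains at least $k/2$ ears.

A kept group with $s\geq2$ ears satisfies the conditions above and gives a chain of $\lfloor s/2\rfloor$ cycles. We enter this chain at $a_1$ and leave it at $b_{2\lfloor s/2\rfloor}$, which are its leftmost and rightmost vertices on $P$. A group with a single ear gives the cycle $Q_1\cup P[a_1,b_1]$, which we enter at $a_1$ and leave at $b_1$. In both cases the group contributes at least $s/3$ cycles. Joining the exit of each kept group along $P$ to the entry of the next gives one chain of at least $k/6$ cycles. Hence $k\leq6\lambda$.
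\end{proof}

\begin{lemma}\label{lem:dfs}
Let $T$ be a depth-first search forest of $G$. Every path of $G$ has at most $24\lambda(2\lambda+1)$ edges outside $T$.
\end{lemma}

\begin{proof}
We only use that each edge outside $T$ joins a vertex to one of its ancestors. Fix a path $P$ and consider the ears of $P$ that are contained in $T$. Repeatedly select such an ear whose top vertex is deepest in $T$, put this vertex into a set $X$, and discard all ears that contain it. A remaining ear that meets the selected ear contains its top vertex. Hence the selected ears are disjoint, and $|X|\leq6\lambda(2\lambda+1)$ by Lemma~\ref{lem:ears}. In the end, every ear contained in $T$ meets $X$.

Delete from $P$ the edges outside $T$, and call the resulting subpaths \emph{runs}. A run may be a single vertex. Suppose that a run $R$ avoids $X$, and let $C$ be the component of $T-X$ that contains it. We claim that $C$ contains no other vertex of $P$. Otherwise, take a shortest path in $C$ from $V(R)$ to $V(P)\setminus V(R)$. Its inner vertices are not on $P$. It is not a single edge of $P$ either, since an edge of $P$ that lies in $T$ and meets $R$ belongs to $R$. So it is an ear in $T$ that avoids $X$, a contradiction. In particular, distinct runs that avoid $X$ lie in distinct components of $T-X$.

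\emph{Mark} each run that contains a vertex of $X$. Also mark each run that avoids $X$ and whose component in $T-X$ contains the parent of a vertex of $X$. At most $2|X|$ runs are marked.

Let $uv$ be an edge of $P$ outside $T$, where $u$ is an ancestor of $v$. It joins two distinct runs, and we show that one of them is marked. This is clear if one of them meets $X$. Otherwise $u$ and $v$ lie in different components of $T-X$, so the tree path from $u$ down to $v$ meets $X$. The parent of its first vertex in $X$ lies in the component of $u$, so the run of $u$ is marked.

Each run is incident with at most two edges of $P$ outside $T$. Therefore $P$ has at most $4|X|$ such edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The forest $G'$ has $\mathcal{O}(n^2)$ vertices, so the running time is polynomial. A line of $G'$ is a path of $T$ or a single edge. Hence a feasible line concept on $G'$ is a feasible line concept on $G$ of the same cost.

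Given $(\cL^*,f^*)$ on $G$, cut every line at both ends of each of its edges outside $T$. By Lemma~\ref{lem:dfs}, a line falls into at most $48\lambda(2\lambda+1)+1=\kappa$ pieces, and each piece inherits its frequency. The pieces form a feasible line concept on $G'$ with profile $F^*$, at most $\kappa|\cL^*|$ lines and total frequency at most $\kappa\|f^*\|$. The claim follows from Theorem~\ref{thm:trees} with $\epsilon=1$.
\end{proof}

\begin{remark*}
No other choice of spanning tree improves the order $\lambda^2$ in Lemma~\ref{lem:dfs}. Build a block from levels $\{u_i,v_i\}$, $1\leq i\leq a$, by joining consecutive levels completely and adding the edge $u_av_a$. Take $a$ blocks and join $v_1$ of each block to $u_1$ of the next.

Any spanning tree misses an edge between each two consecutive levels. Choose between these levels the perfect matching that contains such an edge. The chosen matchings, the edges $u_av_a$ and the edges between blocks form one path with at least $a(a-1)$ non-tree edges.

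On the other hand, every cycle contains a whole level. If a chain has two cycles in one block, then one of them separates the other from the first level, so the chain ends in that block. Thus all but two blocks contribute at most one cycle to a chain, and $\lambda=\mathcal{O}(a)$.
\end{remark*}

We can now assemble the classification.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The components can be treated separately, and each has a bounded number of paths. For each set $\cL$ of paths, choosing the best frequencies is an integer program in bounded dimension. This is solvable in polynomial time~\cite{Len83}.

(ii) Theorem~\ref{thm:general} gives a constant ratio. Large connected graphs contain a long path or a vertex of large degree. As $\cG$ is closed under subgraphs, it contains all paths or all stars, and Theorem~\ref{thm:apx} applies.

(iii) As $\cG$ is closed under topological minors, it contains every triangle chain, and Theorem~\ref{thm:chains} applies.
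\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pool}]
By Theorem~\ref{thm:main}, it suffices to show that $\lambda$ is bounded on $\cG$ if and only if the number of paths is polynomially bounded. For minor-closed classes this is essentially due to Ding~\cite{Din96}. In general, if $\lambda$ is unbounded, then $\cG$ contains every $\Gamma_k$, which has $3k$ vertices and at least $2^k$ paths. If $\lambda$ is bounded, fix a depth-first search forest. A path is determined by its ends and by the sequence of its oriented non-tree edges. By Lemma~\ref{lem:dfs} this sequence has bounded length, so there are polynomially many paths.
\end{proof}

\section{Conclusion and outlook}\label{sec:outlook}

Line planning on all lines can be approximated within a factor that depends only on the chain number of the network, for arbitrary costs and without violating any frequency bound. If learning with errors or random subset sum is hard, then a bounded chain number is also necessary for a constant factor, on classes closed under topological minors and for frequency bounds encoded in binary.

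Several questions remain open.
\begin{itemize}
\item Does $P\neq NP$ alone exclude a constant ratio on triangle chains? Our proof compares the entropy of two distributions, and we do not see how to base it on an NP-hard problem.
\item Which classes admit a constant ratio when $\dfix>0$ and the frequencies are polynomially bounded, or when $\dfix>0$ and $\fmax\equiv\infty$? Our algorithm covers both cases, but Theorem~\ref{thm:chains} covers neither.
\item What is the best exponent of $\lambda$ in the approximation ratio? Unless $P=NP$, it lies between $1$ and $2$.
\item What is the best ratio on trees?
\end{itemize}

\end{document}
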